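\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Rmax}{\mathbb{R}_{\max}}
\newcommand{\Pu}{\mathbb{C}\{\{z\}\}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fp}{\mathfrak{p}}
\DeclareMathOperator{\perm}{perm}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\col}{col}

\title{Max-plus statistical leverage scores from Cramer's rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hook proved that the statistical leverage scores of a generic matrix of Puiseux series decay at rates given by its max-plus statistical leverage scores. We give a short, self-contained proof. By Cramer's rule, the $i$th score of any complex matrix of full column rank is comparable to $(D_i/D)^2$, where $D$ is the largest modulus of a maximal minor and $D_i$ is the largest among the minors that use row $i$. The exponent of this ratio is the max-plus score as it is defined, so no combinatorial analysis of optimal assignments is required. The proof also covers matrices with zero entries and determines each score to within a constant factor.
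\end{abstract}

\section{Introduction}

For $A\in\C^{n\times d}$ of rank $d$, the \emph{statistical leverage score} of row $i$ is
\begin{equation}\label{sls}
p_i(A)=\max_{0\neq y\in\col(A)}\frac{|y_i|^2}{\|y\|_2^2}.
\end{equation}
Randomized least squares solvers sample rows with probabilities proportional to these scores, which makes cheap estimates of them valuable~\cite{DMMW}. Hook~\cite{Hook16} proposed an estimate that is found by solving an assignment problem. His main theorem (\cite{Hook16}, Theorem 3.7) says that it has the correct exponent when the entries of $A$ are generic Puiseux series in a small parameter. Results of the same kind are known for eigenvalues~\cite{ABG} and LU factors~\cite{HT}.\footnote{The journal version~\cite{Hook17} of Hook's paper states the asymptotics for radial basis function network matrices. We have seen only its abstract, and our comparisons and numbering refer to~\cite{Hook16}.}

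Hook selects a $d\times d$ submatrix $M$ by an optimal assignment, and bounds $p_i(A)$ from above using a row of $AM^{-1}$ and from below using a column. The exponent that comes out involves only those submatrices that differ from $M$ in one row, whereas the max-plus score involves all submatrices that contain row $i$. The longest part of his proof reconciles the two, by constructing an alternating path of assignments (\cite{Hook16}, Lemma 3.5 and Theorem 3.6).

In this paper we remove that part. We keep the row and the column, but take them from \emph{two different} submatrices: one of largest volume for the upper bound, and one of largest volume among those containing row $i$ for the lower bound. The two bounds then match for every complex matrix of rank $d$, before any series or assignment is introduced. The only facts used without proof are Cramer's rule, the Leibniz expansion of a determinant and the Cauchy--Schwarz inequality. Hook's Theorem 3.6 becomes a consequence of the main theorem, as we show in Section~\ref{asection}.

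Our upper bound is the classical maximum volume argument, see Knuth~\cite{Knuth} and Goreinov et al.~\cite{GOSTZ}. The closest relative of the two-sided estimate that we know is the fact that leverage scores are the marginals of volume sampling, that is, $p_i(A)$ is the share of the sum of squared maximal minors contributed by those that use row $i$. See Derezi\'nski and Warmuth (\cite{DW}, Proposition 2.4). That identity would also give our estimate, with binomial coefficients in place of the constants $n$ and $d$. Its proof there rests on the projection formula for $p_i(A)$, the determinant of a rank one update and the Cauchy--Binet formula, none of which we need.

\subsection{Max-plus notation}

Write $\Rmax=\R\cup\{-\infty\}$, and let $\cA=(\alpha_{ij})\in\Rmax^{n\times d}$ with $n\geq d$. Its max-plus product with $\mathcal{B}=(\beta_{ij})\in\Rmax^{d\times d}$ has entries $(\cA\otimes\mathcal{B})_{ij}=\max_k(\alpha_{ik}+\beta_{kj})$.

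An \emph{assignment} is an injection $\phi:\{1,\dots,d\}\to\{1,\dots,n\}$, and its \emph{weight} is $\sum_j\alpha_{\phi(j)j}$. Let $\Phi$ be the set of all assignments and $\Phi_i$ the set of those whose image contains $i$. The \emph{permanent} $\perm(\cA)$ is the largest weight in $\Phi$, and the \emph{$i$-obligated permanent} $\perm(\cA,i)$ is the largest weight in $\Phi_i$. An assignment of weight $\perm(\cA)$ is \emph{optimal}.

For an $n\times d$ matrix $X$ of any type, $X_\phi$ is the square matrix made of rows $\phi(1),\dots,\phi(d)$ of $X$, in that order. Since $\perm(\cA_\phi)$ is the largest weight of an assignment with the same image as $\phi$,
\begin{equation}\label{group}
\perm(\cA)=\max_{\phi\in\Phi}\perm(\cA_\phi),\qquad
\perm(\cA,i)=\max_{\phi\in\Phi_i}\perm(\cA_\phi).
\end{equation}
We write $\iota$ for the assignment $\iota(j)=j$, and $\phi[j\to k]$ for the map, possibly not injective, that sends $j$ to $k$ and otherwise agrees with $\phi$.

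\subsection{Max-plus scores and inverses}

The next two definitions are those of~\cite{Hook16}. When $\perm(\cA)$ is finite, the \emph{max-plus statistical leverage scores} of $\cA$ are
\begin{equation}\label{mpsls}
\fp_i(\cA)=2\big(\perm(\cA,i)-\perm(\cA)\big),\quad\text{for $i=1,\dots,n$}.
\end{equation}
When $\cM\in\Rmax^{d\times d}$ has finite permanent, its \emph{max-plus inverse} is given by
\begin{equation}\label{mpinv}
(\cM^{\otimes-1})_{kj}=\perm\big(\cM([j]^c,[k]^c)\big)-\perm(\cM).
\end{equation}
Here $\cM([j]^c,[k]^c)$ is $\cM$ without row $j$ and column $k$, and the empty matrix has permanent $0$.

\section{Leverage scores of fixed complex matrices}\label{csection}

Let $A$ be an $n\times d$ matrix over a field. Whenever $A_\phi$ is invertible, Cramer's rule states that
\begin{equation}\label{cramer}
(AA_\phi^{-1})_{kj}=\frac{\det A_{\phi[j\to k]}}{\det A_\phi}.
\end{equation}
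Either $\phi[j\to k]\in\Phi_k$, or the numerator has a repeated row and is zero. For complex $A$ put
$$
D=\max_{\phi\in\Phi}|\det A_\phi|,\qquad D_i=\max_{\phi\in\Phi_i}|\det A_\phi|.
$$

\begin{lemma}\label{sandwich}
If $A\in\C^{n\times d}$ has rank $d$, then
$$
\frac1n\Big(\frac{D_i}{D}\Big)^2\leq p_i(A)\leq d\,\Big(\frac{D_i}{D}\Big)^2,\quad\text{for $i=1,\dots,n$}.
$$
\end{lemma}

\begin{proof}
For invertible $A_\phi$ we have $Ax=(AA_\phi^{-1})(A_\phi x)$ and $\|A_\phi x\|_2\leq\|Ax\|_2$, so by Cauchy--Schwarz
\begin{equation}\label{row}
p_i(A)\leq\sum_{j=1}^d\big|(AA_\phi^{-1})_{ij}\big|^2.
\end{equation}
Take $\phi$ attaining $D$. By \eqref{cramer} each summand is at most $(D_i/D)^2$, which gives the upper bound.

For the lower bound we may assume $D_i>0$. Take $\phi\in\Phi_i$ attaining $D_i$, say with $\phi(j)=i$, and let $y\in\col(A)$ be column $j$ of $AA_\phi^{-1}$. By \eqref{cramer}, $y_i=1$ and $|y_k|\leq D/D_i$ for all $k$. Hence $p_i(A)\geq1/\|y\|_2^2\geq(D_i/D)^2/n$.
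\end{proof}

\section{Leverage scores of generic matrices of Puiseux series}\label{psection}

The field $\Pu$ of Puiseux series consists of the Laurent series in $z^{1/m}$, $m\in\mathbb{N}$, with finitely many negative powers. If the lowest order term of $\tilde f\neq0$ is $cz^{-v}$, then $\tilde f$ has \emph{leading coefficient} $L(\tilde f)=c$ and \emph{valuation} $V(\tilde f)=v$. We set $V(0)=-\infty$, so that $V(\tilde f\tilde g)=V(\tilde f)+V(\tilde g)$ always holds. On matrices, $L$ and $V$ act entry by entry.

Statements about values $\tilde f(z)$ presuppose that the series converge for small $z\neq0$, with one value of $z^{1/m}$ used for all of them. Write $g\asymp h$ if there are constants $K_1,K_2>0$ with $K_1h\leq g\leq K_2h$ for all small $z\neq0$. With the conventions $|z|^{\infty}=0$ and $\log0=-\infty$, factoring out the lowest order term gives
\begin{equation}\label{size}
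|\tilde f(z)|\asymp|z|^{-V(\tilde f)}.
\end{equation}

Hook's set $\cG(n,d)$ of \emph{good coefficient matrices} consists of the $C\in\C^{n\times d}$ such that
\begin{equation}\label{good}
\sum_{\pi\in\Psi}\sign(\pi)\prod_{k=1}^d c_{\phi(k)\pi(k)}\neq0
\end{equation}
for every $\phi\in\Phi$ and every nonempty set $\Psi$ of permutations of $\{1,\dots,d\}$. This excludes the zeros of finitely many nonzero polynomials, so $\cG(n,d)$ is open and dense. We call $\tilde A\in\Pu^{n\times d}$ \emph{generic} if $\perm\big(V(\tilde A)\big)$ is finite and there is a $C\in\cG(n,d)$ with $L(\tilde a_{ij})=c_{ij}$ whenever $\tilde a_{ij}\neq0$. For matrices without zero entries, which are the ones treated in~\cite{Hook16}, this is exactly Hook's hypothesis $L(\tilde A)\in\cG(n,d)$.

Genericity enters through one familiar observation (see~\cite{HT} and \cite{Hook16}, Lemma 3.3), whose proof we include.

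\begin{lemma}\label{detperm}
If $\tilde A$ is generic and $\cA=V(\tilde A)$, then $V(\det\tilde A_\phi)=\perm(\cA_\phi)$ for all $\phi\in\Phi$.
\end{lemma}

\begin{proof}
In the expansion $\det\tilde A_\phi=\sum_\pi\sign(\pi)\prod_k\tilde a_{\phi(k)\pi(k)}$, the largest valuation of a term is $v=\perm(\cA_\phi)$. If $v=-\infty$, every term is zero. Otherwise the coefficient of $z^{-v}$ is the nonzero sum \eqref{good}, with $\Psi$ the set of permutations whose terms have valuation $v$.
\end{proof}

We can now prove Hook's theorem.\footnote{In~\cite{Hook16} the identity block in a) is written $\delta_{ij}$, which has to be read in the max-plus sense. The limit in b) is misprinted in the statement there as $\lim_{z\to\infty}\log p_i/\log|z|$, which fails for $\tilde A=[1,z]^T$. We state the limit that is proved and plotted in~\cite{Hook16}.}

\begin{theorem}[\cite{Hook16}, Theorem 3.7, with zero entries allowed]\label{main}
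Let $\tilde A\in\Pu^{n\times d}$ be generic and let $\cA=V(\tilde A)$.

{\bf a)} Order the rows so that $\iota$ is optimal, and put $\tilde M=\tilde A_\iota$ and $\cM=V(\tilde M)$. Then $\tilde M$ is invertible, the top $d\times d$ block of $V(\tilde A\tilde M^{-1})$ has $0$ on the diagonal and $-\infty$ elsewhere, and
$$
V(\tilde A\tilde M^{-1})_{ij}=(\cA\otimes\cM^{\otimes-1})_{ij},\quad\text{for $i>d$ and $j=1,\dots,d$}.
$$

{\bf b)} For $i=1,\dots,n$ we have $p_i\big(\tilde A(z)\big)\asymp|z|^{-\fp_i(\cA)}$. In particular
$$
\lim_{z\to0}\frac{-\log p_i\big(\tilde A(z)\big)}{\log|z|}=\fp_i(\cA).
$$
\end{theorem}

\begin{proof}
{\bf a)} By Lemma~\ref{detperm}, $V(\det\tilde M)=\perm(\cM)=\perm(\cA)$ is finite. So $\tilde M$ is invertible, and the top block of $\tilde A\tilde M^{-1}$ is the identity. For $i>d$, \eqref{cramer} and Lemma~\ref{detperm} give
\begin{equation}\label{entry}
V(\tilde A\tilde M^{-1})_{ij}=\perm(\cA_{\iota[j\to i]})-\perm(\cM).
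\end{equation}
Splitting according to the column $k$ assigned to row $i$ of $\cA$, the first permanent equals $\max_k\big(\alpha_{ik}+\perm(\cM([j]^c,[k]^c))\big)$. By \eqref{mpinv} the right side of \eqref{entry} is therefore $(\cA\otimes\cM^{\otimes-1})_{ij}$.

{\bf b)} Lemma~\ref{detperm} and \eqref{size} give $|\det\tilde A_\phi(z)|\asymp|z|^{-\perm(\cA_\phi)}$. Maximize over the finite sets $\Phi$ and $\Phi_i$. By \eqref{group}, the matrix $\tilde A(z)$ has
$$
D\asymp|z|^{-\perm(\cA)},\qquad D_i\asymp|z|^{-\perm(\cA,i)}.
$$
Thus it has rank $d$ for small $z\neq0$, and Lemma~\ref{sandwich} yields $p_i\big(\tilde A(z)\big)\asymp(D_i/D)^2\asymp|z|^{-\fp_i(\cA)}$.
\end{proof}

\begin{example}
Lemma~\ref{sandwich} also gives the rate for matrices that are not generic. For $c\neq0$ take
$$
\tilde A=\begin{bmatrix}z^{-3}&z^{-3}\\1&z^{-2}\\z^{-1}&cz^{-1}\end{bmatrix},\qquad
\cA=\begin{bmatrix}3&3\\0&2\\1&1\end{bmatrix},\qquad \fp_3(\cA)=2(4-5)=-2.
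$$
The minors on rows $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ are $z^{-5}-z^{-3}$, $(c-1)z^{-4}$ and $cz^{-1}-z^{-3}$, so $D\asymp|z|^{-5}$. If $c\neq1$, then $D_3\asymp|z|^{-4}$ and $p_3\asymp|z|^2$, as the max-plus score predicts. The case $c=1$ is the exceptional matrix of (\cite{Hook16}, Example 3.3). There $D_3\asymp|z|^{-3}$, and so $p_3\asymp|z|^4$.
\end{example}

\section{The formula behind the max-plus algorithm}\label{asection}

Hook's algorithm computes all of the max-plus scores from one optimal assignment, by the formula below. We did not need this formula to prove Theorem~\ref{main}, and can now deduce it.

\begin{corollary}[\cite{Hook16}, Theorem 3.6]
Let $\cA\in\Rmax^{n\times d}$ have finite permanent, let $\iota$ be optimal and put $\cM=\cA_\iota$. Then $\fp_i(\cA)=0$ for $i\leq d$, and
$$
\fp_i(\cA)=2\max_{j}\,(\cA\otimes\cM^{\otimes-1})_{ij},\quad\text{for $i>d$}.
$$
\end{corollary}

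\begin{proof}
For $i\leq d$ we have $\iota\in\Phi_i$, so $\fp_i(\cA)=0$. For $i>d$ call the right side $s_i$. Both sides are continuous in the finite entries of $\cA$, and $\iota$ stays optimal if we raise $\alpha_{11},\dots,\alpha_{dd}$ and lower the other entries. We may therefore assume that the finite entries are rational. Choose $C\in\cG(n,d)$ and set $\tilde a_{kl}=c_{kl}z^{-\alpha_{kl}}$, or $\tilde a_{kl}=0$ if $\alpha_{kl}=-\infty$. Then $\tilde A$ is generic and $V(\tilde A)=\cA$.

Since $\iota[j\to i]\in\Phi_i$ and $\perm(\cM)=\perm(\cA)$, part a) of Theorem~\ref{main} and \eqref{entry} give $s_i\leq\fp_i(\cA)$. Now apply \eqref{row} to $\tilde A(z)$ with $\phi=\iota$. Its left side is $\asymp|z|^{-\fp_i(\cA)}$ by part b), and its right side is $\asymp|z|^{-s_i}$ by part a). Letting $z\to0$ gives $\fp_i(\cA)\leq s_i$.
\end{proof}

\section*{Conclusion}

Up to factors that depend only on the dimensions, a statistical leverage score is the squared ratio of two largest minors. Replacing those minors by max-plus permanents produces Hook's definition, and for generic Puiseux series the replacement preserves exponents. Since Lemma~\ref{sandwich} needs no genericity, it also locates the source of error for a fixed complex matrix: beyond the dimensional factors, the max-plus estimate can fail only if a permanent misjudges the size of $D$ or of some $D_i$.

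\begin{thebibliography}{9}

\bibitem{ABG}
M.~Akian, R.~Bapat and S.~Gaubert.
Non-archimedean valuations of eigenvalues of matrix polynomials.
\emph{Linear Algebra Appl.}, 498:592--627, 2016.

\bibitem{DW}
M.~Derezi\'nski and M.~K. Warmuth.
Reverse iterative volume sampling for linear regression.
\emph{J. Mach. Learn. Res.}, 19, 2018. Numbering as in arXiv:1806.01969.

\bibitem{DMMW}
P.~Drineas, M.~Magdon-Ismail, M.~W. Mahoney and D.~P. Woodruff.
Fast approximation of matrix coherence and statistical leverage.
\emph{J. Mach. Learn. Res.}, 13:3475--3506, 2012.

\bibitem{GOSTZ}
S.~A. Goreinov, I.~V. Oseledets, D.~V. Savostyanov, E.~E. Tyrtyshnikov and N.~L. Zamarashkin.
How to find a good submatrix.
In \emph{Matrix Methods: Theory, Algorithms and Applications}, pages 247--256. World Scientific, 2010.

\bibitem{Hook16}
J.~Hook.
Max-plus statistical leverage scores.
arXiv:1609.09519, 2016.

\bibitem{Hook17}
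J.~Hook.
Max-plus algebraic statistical leverage scores.
\emph{SIAM J. Matrix Anal. Appl.}, 38(4):1410--1433, 2017.

\bibitem{HT}
J.~Hook and F.~Tisseur.
Incomplete LU preconditioner based on max-plus approximation of LU factorization.
\emph{SIAM J. Matrix Anal. Appl.}, 38(4):1160--1189, 2017.

\bibitem{Knuth}
D.~E. Knuth.
Semi-optimal bases for linear dependencies.
\emph{Linear and Multilinear Algebra}, 17:1--4, 1985.

\end{thebibliography}

\end{document}
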